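# How Do Transformers Learn Overlapping Topics: One Topic per Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do the individual components of a trained language model correspond to the latent variables of its data? Li, Li and Risteski (2023) showed that a one-layer transformer encodes topics in its embeddings and attention when the topics share no words. In that setting, co-occurrence counts already reveal the topics. We study finite documents drawn from arbitrary linearly independent topics that share every word, under a sparse prior such as that of Latent Dirichlet Allocation. We prove that masked language modeling makes the feed-forward neurons *monosemantic*. Consider a one-layer transformer whose head dimension equals that of the topic simplex, with all components optimized jointly under the squared loss. On long documents, at every near-optimum, each neuron measures the proportion of exactly one topic, each topic has a neuron, and the topic matrix can be read from the weights. No sparsity penalty, orthogonality or anchor word is needed. For wide networks with weight decay and uniform attention, topic neurons also arise under cross-entropy, and gradient flow with neuron resets finds them. Finally, the neurons distinguish topic models whose co-occurrence statistics agree up to any prescribed order.

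## 1 INTRODUCTION

Much of interpretability research rests on the hope that training places meaningful variables in identifiable parts of a network. Some feed-forward neurons of language models do respond to recognizable themes (Geva et al., 2021). Yet a prediction loss only sees the output, and it is unclear why it should prefer one internal coordinate system to another.

Li, Li and Risteski (2023) made this question precise by training a one-layer transformer on a topic model. They proved that the optimal embeddings and value matrix have one block per topic. Their analysis uses the squared loss and infinitely long documents, and they note that it depends on the topics being disjoint. They also ask whether the topical behavior of trained models goes beyond co-occurrence counts.

Overlap changes the problem. Disjoint topics are the blocks of the co-occurrence matrix, whereas overlapping topics are not determined by that matrix. Moreover, on infinitely long documents the empirical word frequencies are already an optimal prediction. Any pressure to learn the true topics must therefore come from the finite length of documents.

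We show that this pressure exists and that it acts on the feed-forward layer. It is strong enough to assign every neuron to a single true topic.

## 2 OVERVIEW OF RESULTS

Documents have $N$ visible words and are mixtures of $T$ topics. The prior on topic proportions has sparsity parameter $\alpha\in(0,1)$. The topic model is fixed and $N$ is large.

### 2.1 Topic structure is encoded in feed-forward neurons

**Theorem** (Optimal neurons, informal). *Optimize the attention, the feed-forward layer and the prediction head jointly under the squared loss, at a sufficiently large constant width. At every near-optimum, the pre-activation of each neuron is a multiple of one topic's proportion, up to error $O(N^{-1/2})$. All topics occur, and the weights determine them up to the same error.*

Intuitively, attention produces a noisy estimate of the topic proportions in an arbitrary basis. The feed-forward layer can help by denoising this estimate. In the interior of the topic simplex there is almost nothing to gain. However, a fraction of order $N^{-\alpha/2}$ of the documents lie within noise distance of a *facet*, where one topic is absent. On each of these, denoising gains order $1/N$. A ReLU neuron collects this gain only if its kink lies along the facet, and then its pre-activation is the proportion of that topic. See Section 4.

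### 2.2 Topic neurons emerge in wide networks

**Theorem** (Wide networks, informal). *Freeze uniform attention and generic values, and use suitably small weight decay. Under either the squared loss or cross-entropy, the neurons of each topic carry a constant fraction of the squared weight norm. No other direction does. For a fixed topic model, gradient flow with neuron resets reaches such a network in time polynomial in $N$.*

See Section 5.

### 2.3 Topic neurons go beyond co-occurrence counts

**Theorem** (Beyond co-occurrence, informal). *For every $d\ge3$, every topic model in our class has a twin with different topics and the same $d$-word statistics. One attention-only transformer is near-optimal for both. With a feed-forward layer, no transformer is near-optimal for both.*

See Section 6.

## 3 PROBLEM SETUP

### 3.1 Topic models

There are $V$ words and $T\ge2$ topics. The topics are the columns $A_1,\dots,A_T$ of a column-stochastic matrix $A\in\mathbb R^{V\times T}$. Let $\Delta\subset\mathbb R^T$ be the probability simplex.

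To generate a document, draw $\theta\in\Delta$ from a density $\pi$. Then draw words $w_0,\dots,w_N$ independently from $p=A\theta$.

**Assumption 1** (Overlapping topics). *$A$ has rank $T$ and positive entries.*

**Assumption 2** (Sparse prior). *$\pi(\theta)=q(\theta)\prod_k\theta_k^{\alpha-1}$, where $\alpha\in(0,1)$ and $q$ is positive and Lipschitz on $\Delta$.*

Constant $q$ gives Latent Dirichlet Allocation (LDA; Blei et al., 2003). Other choices allow correlated and imbalanced topics. We write $|\cdot|$ for the Euclidean norm and set
$$\delta_N=N^{-1-\alpha/2}.$$

### 3.2 Training objective

The word $w_0$ is masked, and the model outputs $f\in\mathbb R^V$ from the other words. The objective $L$ is the expectation of either the squared loss $|f-e_{w_0}|^2$ or the cross-entropy $-\log\operatorname{softmax}(f)_{w_0}$.

### 3.3 Transformer network architecture

We use one softmax head with values of dimension $T-1$, followed by a residual ReLU layer of width $m$ and a linear prediction head. There is no positional encoding or normalization layer.

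The masked position attends to the visible words. Its query is fixed, so the embeddings, keys and queries amount to one score $\log a_w$ for each word $w$. Let the columns of $W\in\mathbb R^{T\times V}$ be the value vectors, with a last row of ones appended to provide biases. If $\hat p$ is the vector of visible word frequencies, the network is
$$h=\frac{W\operatorname{diag}(a)\,\hat p}{a\cdot\hat p},\qquad f(h)=Uh+\sum_{j=1}^m u_j\,(b_j\cdot h)_+ .$$
The prediction head has been merged into $U\in\mathbb R^{V\times T}$ and $u_j\in\mathbb R^V$. We write $\Theta$ for the trainable parameters.

**Definition 1** (Topic neuron). *Neuron $j$ is a $(k,C)$-topic neuron with gain $\gamma\ne0$ if*
$$\mathbb E\big[(b_j\cdot h-\gamma\,\theta_k)^2\mid\theta\big]\le C^2\gamma^2/N\qquad\text{for every }\theta\in\Delta.$$

This is the parametric rate for estimating $\theta_k$ from $N$ words. The sign of $\gamma$ is immaterial, because $z_+-(-z)_+=z$ can be absorbed into $U$.

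## 4 TOPIC STRUCTURE IS ENCODED IN FEED-FORWARD NEURONS

Here all parameters are trained. For $R>1$, let $\mathcal P(m,R)$ be the set of width-$m$ networks with
$$\max_w a_w\le R\min_w a_w,\qquad |u_j|\le R,\qquad \|W^\top b_j\|_\infty\le R.$$
The last condition bounds the direct effect of each word on each neuron. None of these conditions favors a basis of the hidden space.

**Theorem 1** (Optimal neurons). *Let Assumptions 1 and 2 hold, and use the squared loss. There is $m_0=m_0(A,\pi)$ such that, for all $m\ge m_0$ and $R>1$, there are $C,\eta,N_0>0$ with the following property. If $N\ge N_0$ and $\Theta\in\mathcal P(m,R)$ satisfies*
$$L(\Theta)\le\inf_{\mathcal P(m,R)}L+\eta\,\delta_N,$$
*then:*

1. *Every neuron $j$ is a $(k,C)$-topic neuron for exactly one $k$, with $|\gamma|\,|u_j|\ge1/C$.*
2. *Every topic has such a neuron.*
3. *Choose one neuron $j_i$ for each topic $i$. Let $h^{(k)}$ be the unique vector with last coordinate $1$ and $b_{j_i}\cdot h^{(k)}=0$ for all $i\neq k$. Then $|f(h^{(k)})-A_k|\le C/\sqrt N$.*

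*Moreover, $\inf_{\mathcal P(0,R)}L-\inf_{\mathcal P(m,R)}L$ is of exact order $\delta_N$.*

**Remark 1.** By the last statement, the tolerance is a constant fraction of everything the feed-forward layer can contribute. Any training method that realizes enough of this contribution produces topic neurons.

**Remark 2.** Point 1 holds even if $m$ is much larger than $T$. Spare neurons neither vanish nor mix topics, because refining the prediction near a facet is always worth more.

The proof is in Appendix B.

## 5 TOPIC NEURONS EMERGE IN WIDE NETWORKS

### 5.1 Optimal neurons under weight decay

Now freeze $a=\mathbf 1$ and any $W$ for which $WA$ is invertible. This holds for almost every choice of value vectors, so the attention layer need not know anything about the topics.

Call $\frac12(|u_j|^2+|b_j|^2)$ the *mass* of neuron $j$. Fix any $\kappa>0$ and put
$$J(\Theta)=L(\Theta)+\frac\lambda2\sum_j\big(|u_j|^2+|b_j|^2\big),\qquad\lambda=\kappa\,\delta_N .$$
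Let $J^*$ be the infimum of $J$ over all widths.

**Theorem 2** (Wide networks). *Let Assumptions 1 and 2 hold, and use either loss. There is $c>0$ such that for every $\zeta>0$ there are $C,\eta,N_0>0$ with the following property. If $N\ge N_0$ and $\Theta$, of any width, satisfies $J(\Theta)\le J^*+\eta\delta_N$, then:*

1. *The total mass is at most $1/c$. For every $k$, the $(k,C)$-topic neurons have total mass at least $c$.*
2. *Under the squared loss, the remaining neurons have total mass at most $\zeta$.*
3. *Under cross-entropy, the remaining neurons are diffuse: those with $b_j/|b_j|$ in any one ball of radius $1/C$ have total mass at most $\zeta$.*

*Width $N^2$ suffices to reach $J^*+o(\delta_N)$.*

**Remark 3.** Under cross-entropy the network must also compute a logarithm, which is the job of the diffuse neurons. Under both losses, the directions at which mass concentrates are exactly those of the $T$ topics.

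The proof is in Appendix C.

### 5.2 The optimization process

Initialize $U=0$ and $u_j=0$, and draw each $b_j$ uniformly from the sphere of radius $m^{-1/2}$. Training proceeds in rounds:

1. Re-initialize a neuron of smallest mass.
2. Run gradient flow on $J$ for time $\tau$, training $U$, all $u_j$ and all $b_j$ at the same rate.

The derivative of the ReLU at zero may take any value in $[0,1]$.

**Theorem 3** (Training). *In the setting of Theorem 2, there are choices of $m$, $\tau$ and the number of rounds, all of size $N^{O(T)}$, such that for large $N$ training ends with $J\le J^*+N^{-2}$ with probability at least $1-e^{-N}$. The conclusions of Theorem 2 then hold.*

The proof is in Appendix D.

## 6 TOPIC NEURONS GO BEYOND CO-OCCURRENCE COUNTS

Call two topic models *$d$-twins* if they give the same joint law to $d$ words of a document but have different sets of topics.

**Theorem 4** (Beyond co-occurrence). *Let $(A,\pi)$ satisfy Assumptions 1 and 2. Use the squared loss and fix $R>1$.*

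1. *If the model is LDA and $T\ge3$, it has a $2$-twin with the same prior that satisfies Assumption 1. For every $N$, each network with uniform attention and no neurons has the same loss under both.*
2. *For every $d\ge3$, the model has a $d$-twin satisfying both assumptions with the same $\alpha$, such that:*
   - *(a) one sequence of networks in $\mathcal P(0,R)$ is within $o(\delta_N)$ of optimal in that class for both models;*
   - *(b) for every large $m$ there is $\eta>0$ such that, for large $N$, no network in $\mathcal P(m,R)$ is within $\eta\delta_N$ of optimal for both.*

**Remark 4.** By point 1, training embeddings and values under uniform attention and the squared loss cannot identify overlapping topics, although it reveals disjoint ones. By Theorem 1, the neurons recover each twin's own topics.

The proof is in Appendix E.

## 7 RELATED WORKS

One line of work after Li et al. (2023) studies how attention acquires word statistics. It covers co-occurrence tasks (Yang et al., 2024), two-stage dynamics (Chen and Luo, 2025), leading gradient terms (Im et al., 2026), and the joint dynamics of attention and feed-forward layers (Tian et al., 2024). Cagnetta and Christensen (2026) study learning curves for single-topic documents. These works do not show that individual neurons identify overlapping topics.

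Tosh et al. (2021) and Luo et al. (2022) show that topic information is a linear function of good self-supervised representations. Such results do not single out a basis. Liu et al. (2022) ask when an optimal masked predictor, viewed as a function, determines the generating parameters. Dedicated algorithms recover topics from anchor words (Arora et al., 2012) or, for LDA, from third moments (Anandkumar et al., 2012). The rotation ambiguity behind Theorem 4(1) is standard in that literature. Our contribution is that a generic network is forced to store the topics in its neurons.

Feature recovery by individual neurons has been proved for contrastive learning with an orthonormal dictionary (Wen and Li, 2021), for sparse autoencoders under incoherence (Chen et al., 2025), and for supervised learning on orthogonal clusters (Abedsoltan et al., 2026). Whittington et al. (2023) and Zhou and Klindt (2026) derive selective neurons from nonnegativity and energy constraints. Theorem 1 needs neither near-orthogonality nor an energy term. To our knowledge, it is the first result of this kind for a language modeling objective with arbitrarily coherent features.

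The closest work in mechanism is Zeno et al. (2023). They show that minimum-norm ReLU denoisers of certain finite point sets align with edges and faces between the points. Our data fill a simplex, no interpolation is possible, and the noise comes from sampling words. Bricken et al. (2023) observe empirically that noise encourages sparse representations.

Our proofs follow the scheme of $\Gamma$-convergence, and the limiting denoiser is given by Tweedie's formula (Efron, 2011). Theorem 3 adapts the growth argument for homogeneous neurons of Chizat and Bach (2018) and Wei et al. (2019). Resetting weak neurons is a known practical technique (Dohare et al., 2024).

## 8 DISCUSSION

### 8.1 Why does overlap help?

For LDA with disjoint topics, conjugacy makes the optimal prediction affine in $\hat p$. Under the squared loss the feed-forward layer then has nothing to do. With overlap, the estimated proportion of an absent topic fluctuates around zero and is often negative. Correcting it requires knowing where zero is. Thus words with several topics create the need for neurons with one.

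### 8.2 What remains open?

Our results concern the population loss with $V$ and $T$ fixed. The constants come from compactness, and $N_0$ may be very large when $\alpha$ is small. The head dimension $T-1$ matters: a larger head would expose noise coordinates that neurons could use for variance reduction. Theorems 2 and 3 freeze the attention layer, and Theorem 3 uses resets and a large width. We do not prove that plain gradient descent at constant width reaches the optima of Theorem 1.

## 9 CONCLUSION

On finite documents with overlapping topics, masked language modeling rewards a network for locating the facets of the topic simplex. This reward turns feed-forward neurons into detectors of single topics, even when co-occurrence counts do not identify those topics. Extending the result to deep networks, and to more topics than hidden dimensions, are natural next steps.

## REFERENCES

- Abedsoltan, Boix-Adsera, Kalogiannis, Belkin (2026). Revenge of monosemanticity: neuron specialization as a new form of feature learning in MLPs. arXiv:2608.24007.
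- Anandkumar, Foster, Hsu, Kakade, Liu (2012). A spectral algorithm for latent Dirichlet allocation. *NeurIPS*.
- Arora, Ge, Moitra (2012). Learning topic models: going beyond SVD. *FOCS*.
- Blei, Ng, Jordan (2003). Latent Dirichlet allocation. *JMLR*.
- Bricken, Schaeffer, Olshausen, Kreiman (2023). Emergence of sparse representations from noise. *ICML*.
- Cagnetta, Christensen (2026). In-context learning before specialisation: theory of learning in a solvable topic model. arXiv:2610.21901.
- Chen, Luo (2025). From condensation to rank collapse: a two-stage analysis of transformer training dynamics. arXiv:2510.06954.
- Chen, Sheen, Xiong, Wang, Yang (2025). Taming polysemanticity in LLMs: provable feature recovery via sparse autoencoders. arXiv:2506.14002.
- Chizat, Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
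- Dohare et al. (2024). Loss of plasticity in deep continual learning. *Nature*.
- Efron (2011). Tweedie's formula and selection bias. *JASA*.
- Geva, Schuster, Berant, Levy (2021). Transformer feed-forward layers are key-value memories. *EMNLP*.
- Im, Oh, Fang, Li (2026). How do transformers learn to associate tokens. arXiv:2601.19208.
- Klusowski, Barron (2018). Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inf. Theory*.
- Komlós, Major, Tusnády (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*.
- Li, Li, Risteski (2023). How do transformers learn topic structure: towards a mechanistic understanding. arXiv:2303.04245.
- Liu, Hsu, Ravikumar, Risteski (2022). Masked prediction: a parameter identifiability view. *NeurIPS*.
- Luo, Weng, Wu, Zhou, Ge (2022). One objective for all models: self-supervised learning for topic models. arXiv preprint.
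- Tian, Wang, Zhang, Chen, Du (2024). JoMA: demystifying multilayer transformers via joint dynamics of MLP and attention. *ICLR*.
- Tosh, Krishnamurthy, Hsu (2021). Contrastive estimation reveals topic posterior information to linear models. *JMLR*.
- Wei, Lee, Liu, Ma (2019). Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*.
- Wen, Li (2021). Toward understanding the feature learning process of self-supervised contrastive learning. arXiv:2105.15134.
- Whittington, Dorrell, Ganguli, Behrens (2023). Disentanglement with biological constraints. *ICLR*.
- Yang, Kailkhura, Wang, Liang (2024). Training dynamics of transformers to recognize word co-occurrence via gradient flow analysis. arXiv:2410.09605.
- Zeno, Ongie, Blumenfeld, Weinberger, Soudry (2023). How do minimum-norm shallow denoisers look in function space? arXiv:2311.06748.
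- Zhou, Klindt (2026). Complete or sparse: a tale of two identifiabilities. arXiv:2610.20851.

---

# Supplementary Material

Put $\varepsilon=N^{-1/2}$, so that $\delta_N=\varepsilon^{2+\alpha}$. Since $\alpha<1$, we have $\varepsilon^3\log^2N=o(\delta_N)$. We work with sequences $N\to\infty$ and pass to subsequences without relabeling. Constants do not depend on $N$. Let $H$ be the affine hull of $\Delta$. The norm of a measure is its total variation.

## A THE LOSS NEAR THE FACETS OF THE TOPIC SIMPLEX

### A.1 A Gaussian surrogate

Let $B=B_N\in\mathbb R^{T\times V}$ be a convergent sequence with $BA=I$. Define
$$\hat x=\frac{B\hat p}{\mathbf 1\cdot B\hat p},\qquad\sigma(\theta)=(I-\theta\mathbf 1^\top)B\operatorname{diag}(A\theta)^{1/2},\qquad\Sigma=\sigma\sigma^\top .$$
The range of $\sigma(\theta)$ is $\mathbf 1^\perp$, so each $\Sigma_{kk}$ is bounded above and away from zero on $\Delta$. Let $Z$ be a standard Gaussian vector in $\mathbb R^V$ conditioned on $|Z|\le\log N$, independent of $\theta$. Set
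$$X=\theta+\varepsilon\,\sigma(\theta)Z .$$

Komlós, Major and Tusnády (1975) couple the empirical distribution function $\mathbb F_N$ of $N$ uniform variables with a Brownian bridge $\mathbb B$ so that
$$\Pr\Big(\sup_t\big|N(\mathbb F_N(t)-t)-\sqrt N\,\mathbb B(t)\big|>C\log N+u\Big)\le Ce^{-cu}.$$
Cut $[0,1]$ into intervals of lengths $p_w$. Outside an event of probability $O(N^{-10})$, this gives
$$\hat p=p+\varepsilon(I-p\mathbf 1^\top)\operatorname{diag}(p)^{1/2}Z+O(\varepsilon^2\log N).$$
The derivative of $\hat x$ at $\hat p=p$ is $(I-\theta\mathbf 1^\top)B$, which annihilates $p$. Hence, on the coupling event,
$$|\hat x-X|\le C\varepsilon^2\log^2N.\tag{A.1}$$

Assumption 2 also gives, for $u\ge0$ and $i\ne k$,
$$\Pr(X_k\le\varepsilon u\mid Z)\le C\varepsilon^\alpha(u+|Z|)^\alpha,\qquad\Pr(X_i,X_k\le\varepsilon u\mid Z)\le C\varepsilon^{2\alpha}(u+|Z|)^{2\alpha}.\tag{A.2}$$

We treat the two losses together, using the following notation.

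| | Output space $Y$ | Ideal output $\Phi_0(x)$ | Metric $Q(x)$ |
|---|---|---|---|
| Squared loss | $\mathbb R^V$ | $Ax$ | $I$ |
| Cross-entropy | $\mathbf 1^\perp$ | projection of $\log(Ax)$ on $Y$ | $\frac12(\operatorname{diag}(Ax)-Axx^\top A^\top)$ |

For cross-entropy we project outputs and output weights on $Y$. This preserves the loss and does not increase norms. In both cases $Q$ is uniformly positive definite on $Y$ near $\Delta$. Put
$$r(x)=D\Phi_0(x)\,\mathbb E[\theta-X\mid X=x],\qquad\|g\|_N^2=\mathbb E\big[g(X)^\top Q(X)g(X)\big].$$

### A.2 Boundary layers

Near the facet $\Delta_k=\{y\in\Delta:y_k=0\}$, use coordinates $(s,y)$ defined by
$$x=\frac{y+\varepsilon se_k}{1+\varepsilon s},\qquad y\in H,\quad y_k=0,\quad s>-1/\varepsilon .$$
Let $\mathcal L_k(S)$ be the layer $\{s\le S\}$. If $T=2$, then $y$ takes one value and $dy$ is the unit mass.

The following limiting objects use the limit of $\sigma$ and an unconditioned standard Gaussian $Z_0$:
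$$\omega_k(y)=q(y)\prod_{i\ne k}(y_i)_+^{\alpha-1},\qquad\rho_k(s,y)=\mathbb E\big(s-(\sigma(y)Z_0)_k\big)_+^{\alpha-1},$$
$$\Gamma_k(s,y)=D\Phi_0(y)\,\Sigma(y)e_k\;\partial_s\log\rho_k(s,y).$$
Here $u_+^{\alpha-1}=0$ for $u\le0$. The function $\omega_k$ is integrable. The function $\rho_k$ is smooth, positive and bounded. It has Gaussian decay as $s\to-\infty$, and $\rho_k\sim s^{\alpha-1}$ as $s\to\infty$, uniformly on $\Delta_k$.

Let $\mathcal H_k$ be the Hilbert space of $Y$-valued functions with
$$\|G\|^2=\int G^\top Q(y)\,G\;\rho_k\,\omega_k\,ds\,dy .$$
Let $\rho_{N,k}$ be $\varepsilon^{-\alpha}$ times the density of $X$ in the coordinates $(s,y)$.

**Lemma 1** (The gain lies at the facets).

*(a) On each set $\{s\le S\}$, we have $(1+s^2)(\rho_{N,k}-\rho_k\omega_k)\to0$ in $L^1$, and $\varepsilon^{-1}r\sqrt{\rho_{N,k}}\to\Gamma_k\sqrt{\rho_k\omega_k}$ in $L^2$.*

*(b) $\lim_{S\to\infty}\limsup_N\ \delta_N^{-1}\,\mathbb E\big[|r(X)|^2;\ X\notin\bigcup_k\mathcal L_k(S)\big]=0$.*

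*Consequently $\|r\|_N^2=O(\delta_N)$ and $\Gamma_k\in\mathcal H_k$.*

*Proof.* Extend $\sigma$ to $H$ with bounded values and derivatives. For large $N$ and $|z|\le\log N$, the map $\theta\mapsto\theta+\varepsilon\sigma(\theta)z$ is a diffeomorphism of $H$ with Jacobian $1+O(\varepsilon|z|)$.

(a) Let $(s',y')$ be the coordinates of $\theta$. Their density, multiplied by $\varepsilon^{-\alpha}$, is
$$(s')_+^{\alpha-1}(1+\varepsilon s')^{-T\alpha}\,q(\theta)\prod_{i\neq k}(y_i')_+^{\alpha-1}.$$
For bounded $s'$, this converges in $L^1$ to $(s')_+^{\alpha-1}\omega_k(y')$.

The map $(s',y',z)\mapsto(s,y,z)$ converges locally in $C^1$ to the volume-preserving diffeomorphism $(s'+(\sigma(y')z)_k,\,y',\,z)$. Approximate the source density in $L^1$ by a continuous function and change variables. It follows that the rescaled joint density of $(s,y,Z)$ converges to
$$\big(s-(\sigma(y)z)_k\big)_+^{\alpha-1}\,\omega_k(y)\,(2\pi)^{-V/2}e^{-|z|^2/2}$$
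in $L^1(\{s\le S,\ |z|\le K\})$, for each $K$. On the layer, $|s|\le S+C|z|$. By (A.2), the convergence therefore holds on all of $\{s\le S\}$, even with the weight $1+s^2+|z|^2$. Integrating out $z$ proves the first claim.

Next integrate against $-\sigma z$. Gaussian regression on $(\sigma Z_0)_k$ gives
$$-\mathbb E\Big[\sigma Z_0\,\big(s-(\sigma Z_0)_k\big)_+^{\alpha-1}\Big]=\Sigma e_k\,\partial_s\rho_k .$$
So $\varepsilon^{-1}r\,\rho_{N,k}\to\Gamma_k\rho_k\omega_k$ in $L^1$. By Jensen's inequality, $\varepsilon^{-2}|r|^2\rho_{N,k}\le C\,\mathbb E[|Z|^2\mid X]\,\rho_{N,k}$. The right side converges in $L^1$ to a function that vanishes where $\omega_k$ does. Dominated convergence along almost everywhere convergent subsequences proves the second claim.

(b) Let $X_{\min}=\min_kX_k$. Outside the layers, $X_{\min}\ge S\varepsilon/2$. Let $E$ be the event $|Z|^2\le X_{\min}/\varepsilon$.

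On $E$ and outside the layers, for large $S$, the joint density of $(X,Z)$ equals the density of $Z$ times $\pi(x)(1+O(\varepsilon|z|/x_{\min}))$. By symmetry of $Z$, this gives $|\mathbb E[Z1_E\mid X]|\le C\varepsilon/X_{\min}$. Since $\sigma(\theta)=\sigma(X)+O(\varepsilon|Z|)$,
$$\frac{|r(X)|}{C\varepsilon}\le\frac{\varepsilon}{X_{\min}}+\mathbb E\big[|Z|1_{E^c}\mid X\big]+\varepsilon\,\mathbb E\big[|Z|^2\mid X\big].$$
We bound the second moments of these terms outside the layers.

- The first is $O(\varepsilon^\alpha S^{\alpha-2})$, by (A.2) and a dyadic decomposition of $X_{\min}$.
- The second is at most $C\varepsilon^\alpha\,\mathbb E[|Z|^{2+2\alpha};|Z|^2>S/2]$, by Jensen's inequality and (A.2) with $u=|Z|^2$.
- The third is $O(\varepsilon^2)$.

This proves (b). Together with (a) it gives $\|r\|_N^2=O(\delta_N)$. Then (a) bounds $\|\Gamma_k1_{s\le S}\|$ uniformly in $S$. ∎

### A.3 From the loss to a regression problem

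Let $L^\circ$ be the loss of the oracle output $\Phi_0(\theta)$. Let $L^*$ be the least loss of any function of $X$, where $w_0$ is independent of $X$ given $\theta$.

**Lemma 2.** *Let $\hat x$ be any statistic satisfying (A.1), and let $f=\Phi_N(\hat x)$ on the coupling event. Suppose that $|f|\le K_N$ always, and that $\Phi_N$ is bounded by $K_N$ and $K_N$-Lipschitz near $\Delta$, where $1\le K_N=O(\varepsilon^{-\alpha})$.*

*(a) If $L(f)=L^\circ+O(\varepsilon^2)$, then $L(f)\ge L^*-o(K_N\delta_N)$.*

*(b) Let $K_N=O(1)$. If $L(f)\le L^*+O(\delta_N)$ or $\|\Phi_N-\Phi_0\|_N^2=O(\delta_N)$, then $\Phi_N\to\Phi_0$ uniformly on $\Delta$, and*
$$L(f)=L^*+\|\Phi_N-\Phi_0-r\|_N^2+o(\delta_N).$$

*Proof.* Let $\mathcal D(p,f)$ be $|f-p|^2$ or $\mathrm{KL}(p\,\|\operatorname{softmax}f)$, so that $L(f)=L^\circ+\mathbb E\,\mathcal D(p,f)$. This function is nonnegative, with Hessian at most $2I$ in $f$. Hence $\sqrt{\mathcal D}$ is $1$-Lipschitz in $f$. In particular, the output $\Phi_0(X)$ shows that $L^*=L^\circ+O(\varepsilon^2)$.

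By (A.1), the square roots of $\mathbb E\,\mathcal D(p,f)$ and $\mathbb E\,\mathcal D(p,\Phi_N(X))$ differ by $O(K_N\varepsilon^2\log^2N)$. Under each hypothesis, one of these roots is $O(\varepsilon)$. So the two expectations differ by $o(K_N\delta_N)$. This proves (a).

For (b), let $\bar\theta=\mathbb E[\theta\mid X]$. Both losses satisfy
$$L(\Phi_N(X))=L^*+\mathbb E\,\mathcal D(A\bar\theta,\Phi_N(X)),\qquad\Phi_0(\bar\theta)=\Phi_0(X)+r(X)+O(\varepsilon^2\log^2N).$$
Under either hypothesis, the expectation here is $O(\delta_N)$. Equicontinuity then gives $\Phi_N\to\Phi_0$ uniformly on $\Delta$. By Taylor's theorem, $\mathcal D(A\bar\theta,\Phi_N(X))$ is uniformly $1+o(1)$ times the squared $Q(X)$-norm of $\Phi_N(X)-\Phi_0(\bar\theta)$. ∎

### A.4 Limits of networks

For $\ell\in\mathbb R^T$ with $\ell_k=0$, let $\varphi_\ell(s,y)=(\ell\cdot y-s)_+$. For a compactly supported $Y$-valued measure $\nu$, let
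$$G_\nu=\int\varphi_\ell\,d\nu(\ell)\in\mathcal H_k .$$
Since $y$ sums to one, $\varphi_\ell(s-t,y)=\varphi_{\ell+t(\mathbf 1-e_k)}(s,y)$. Thus shifts of neurons in $s$ are again neurons.

**Lemma 3** (Upper bound). *Let $\nu_1,\dots,\nu_T$ be finitely supported, and let $F_N(x)=\sum_k\int(\varepsilon\ell\cdot x-x_k)_+\,d\nu_k(\ell)$. Then*
$$\delta_N^{-1}\|F_N-r\|_N^2\to\sum_k\|G_{\nu_k}-\Gamma_k\|^2 .$$
*The same holds if each coefficient is multiplied by $1+o(1)$.*

*Proof.* For large $S$, the $k$-th term of $F_N(X)$ vanishes outside $\mathcal L_k(S)$. Inside, it equals $\varepsilon G_{\nu_k}(s,y)/(1+\varepsilon s)=O(\varepsilon(1+|Z|))$. We also have $|r(X)|\le C\varepsilon\log N$. By (A.2), intersections of two layers therefore contribute $o(\delta_N)$. Apply Lemma 1(a) in each layer and Lemma 1(b) outside them, and let $S\to\infty$. ∎

For the lower bound we must allow arbitrary neurons, which may cancel one another. We handle them by taking second differences across the facet:
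$$D_tG(s,y)=G(s,y)-2G(s+t,y)+G(s+2t,y).$$
The function $D_t\varphi_\ell$ is a tent of height $t$, supported where $0\le\ell\cdot y-s\le2t$. Say that a finite measure $\nu$ *represents* $G\in\mathcal H_k$ if
$$D_tG=\int D_t\varphi_\ell\,d\nu(\ell)\quad\text{almost everywhere, for every }t>0.$$

For a network $F_N(x)=(\text{linear})+\sum_ju_j(n_j\cdot x)_+$, define
$$\ell_{jk}=-\frac{n_j-n_{jk}e_k}{\varepsilon\,n_{jk}}\quad(n_{jk}\ne0).$$
Let $\nu_{N,k}$ be the measure that places the vector $|n_{jk}|u_j$ at $\ell_{jk}$, for each such $j$.

**Lemma 4** (Lower bound). *Suppose $\sum_j|u_j||n_j|=O(1)$. Let $\Psi_N$ be bounded in $C^2$ near $\Delta$, with $\|F_N-\Psi_N\|_N^2=O(\delta_N)$. Then, along a subsequence, each $\nu_{N,k}$ converges vaguely to a measure $\nu_k$ that represents some $G_k\in\mathcal H_k$, and*
$$\liminf\delta_N^{-1}\|F_N-\Psi_N-r\|_N^2\ge\sum_k\|G_k-\Gamma_k\|^2 .$$

*Proof.* Extend $\Psi_N$ homogeneously of degree one, and put
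$$G_{N,k}(s,y)=\varepsilon^{-1}(F_N-\Psi_N)(y+\varepsilon se_k).$$
On compact subsets of $\mathbb R\times\operatorname{relint}\Delta_k$, the functions $G_{N,k}\sqrt{\rho_{N,k}}$ are bounded in $L^2$. A diagonal argument gives a local weak limit, which we write as $G_k\sqrt{\rho_k\omega_k}$.

For large $N$, such compact sets for different facets correspond to disjoint sets of $x$. Lemma 1(a) and weak lower semicontinuity give the inequality with the right side restricted to these sets. Exhausting the domain gives the full inequality and shows $G_k\in\mathcal H_k$.

The measures $\nu_{N,k}$ are bounded, so we may assume vague convergence. Up to an affine function of $s$, neuron $j$ contributes $|n_{jk}|u_j\varphi_{\ell_{jk}}$ to $G_{N,k}$. Neurons with $n_{jk}=0$ are constant in $s$. Therefore
$$D_tG_{N,k}=\int D_t\varphi_\ell\,d\nu_{N,k}+O(\varepsilon)$$
on compact sets.

Let $\psi$ be bounded with compact support. The function $\ell\mapsto\int\psi\,D_t\varphi_\ell\,ds\,dy$ is continuous. It vanishes at infinity, since the slab $|\ell\cdot y-s|\le2t$ occupies a vanishing part of any compact set as $|\ell|\to\infty$. Hence
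$$\int\psi\,D_tG_{N,k}\to\int\psi\int D_t\varphi_\ell\,d\nu_k .$$

Pass to a subsequence on which $\rho_{N,k}\to\rho_k\omega_k$ almost everywhere. By Egorov's theorem, in each compact set, $G_{N,k}\to G_k$ weakly outside a set of arbitrarily small measure. Take $\psi$ to vanish on that set and on its shifts by $-t$ and $-2t$. The left side above then tends to $\int\psi\,D_tG_k$. So $\nu_k$ represents $G_k$. ∎

### A.5 The limiting problem

**Lemma 5.**

*(a) Let $\nu$ represent $G\in\mathcal H_k$. If $\nu$ is finitely supported, then $G=G_\nu$. In general, for every $\zeta>0$ there is a finitely supported $\nu'$ with $\|\nu'\|\le\|\nu\|+\zeta$ and $\|G-G_{\nu'}\|\le\zeta$.*

*(b) The functions $G_\nu$ with finitely supported $\nu$ are dense in $\mathcal H_k$, and none equals $\Gamma_k$.*

*(c) $\sup_{\ell,\,|u|=1}\langle\Gamma_k,u\varphi_\ell\rangle=\infty$.*

*Proof.* (a) Treating $u\le8S$ and $u>8S$ separately gives
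$$\frac1S\int_S^{4S}(u-t)_+^{\alpha-1}\,dt\le C\,u_+^{\alpha-1}1_{u>S}.$$
Convolve this with the Gaussian that defines $\rho_k$. The average of $\rho_k(s-t,y)$ over $t\in[S,4S]$ is then at most $C\rho_k(s,y)$, and it tends to zero pointwise as $S\to\infty$. By dominated convergence, $S^{-1}\int_S^{4S}\|F(\cdot+t,\cdot)\|^2dt\to0$ for every $F\in\mathcal H_k$. Thus
$$D_tF\to F\quad\text{in }\mathcal H_k\text{ along some sequence }t\to\infty.\tag{A.3}$$
If $\nu$ is finitely supported, then $F=G-G_\nu$ has $D_tF=0$ for all $t$. Hence $F=0$.

In general, split $\nu$ into its restriction $\nu^0$ to a large ball and a remainder $\nu^1$ with $\|\nu^1\|\le\zeta/4$. By (A.3), for a suitable $t$, the function $G-G_{\nu^0}$ is within $\zeta/3$ of $\int D_t\varphi_\ell\,d\nu^1$.

Since $\rho_k$ is bounded, the tents $D_t\varphi_\ell$ have norms bounded uniformly in $\ell$. We may therefore restrict $\nu^1$ to a compact set at a further cost of $\zeta/3$. Each tent is a combination of three neurons whose coefficients have absolute sum $4$. We obtain a compactly supported measure of norm at most $\|\nu\|+\zeta$. Discretize it, using the continuity of $\ell\mapsto u\varphi_\ell\in\mathcal H_k$.

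(b) Suppose $G$ is orthogonal to every $G_\nu$. Let $g$ be a coordinate of $\rho_kQG$ in an orthonormal basis of $Y$. Since $\rho_k$ is bounded, $g\in L^2(ds\,\omega_k\,dy)$. For each $\ell$, the function
$$s\mapsto\int g(s+\ell\cdot y,y)\,\omega_k(y)\,dy$$
lies in $L^2(\mathbb R)$ and is orthogonal to all tents. Hence it is zero.

Take Fourier transforms in $s$. For almost every frequency $\xi$, we get $\int e^{i\xi\ell\cdot y}\hat g(\xi,y)\omega_k(y)\,dy=0$ for all rational $\ell$, and so for all $\ell$. Uniqueness of Fourier transforms in $y$ gives $g=0$. This proves density.

Each $G_\nu$ vanishes for all large $s$. The function $\Gamma_k$ does not, since $\rho_k\sim s^{\alpha-1}$ and $D\Phi_0\Sigma e_k\ne0$.

(c) On $\mathbf 1^\perp$, the map $Q\,D\Phi_0$ equals $c_0A$, with $c_0=1$ for the squared loss and $c_0=\frac12$ for cross-entropy. Take $\varphi_\ell=(t-s)_+$ and integrate by parts in $s$. As $t\to\infty$,
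$$t^{-\alpha}\langle\Gamma_k,u\varphi_\ell\rangle\to\frac{c_0}{\alpha}\;u\cdot A\int\Sigma(y)e_k\,\omega_k(y)\,dy .$$
The integral has positive $k$-th coordinate, and $A$ is injective. So the limit is positive for some $u\in Y$. ∎

## B PROOF OF THEOREM 1: OPTIMAL NEURONS

If no constants work, take a counterexample with $C=n$, $\eta=1/n$ and $N\ge n^3$ for each $n$. It thus suffices to consider a sequence with $L(\Theta_N)\le\inf L+o(\delta_N)$, and to prove the conclusions along a subsequence with some fixed $C$. Steps 1–4 apply to every $m\ge0$.

**Step 1: the hidden state estimates $\theta$.** Let $A^+$ be the pseudoinverse of $A$. Uniform attention, with the first $T-1$ rows of $A^+$ as values, estimates $\theta$ without bias. Hence
$$\mathbb E|f-p|^2=L(\Theta_N)-L^\circ\le C_0\varepsilon^2\tag{B.1}$$
for large $N$, where $C_0$ depends only on $A$.

Rescale $a$ so that $A^\top a=\mathbf 1+v$ with $\mathbf 1\cdot v=0$. Its entries then lie in $[1/R,R]$. Make an affine change of hidden coordinates so that the nonzero rows among the first $T-1$ rows of $W$ are orthonormal and orthogonal to $\mathbf 1$. Set weights that read zero rows to zero. The constraints now bound every $b_j$.

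Write $h(p)$ for the hidden state at $\hat p=p$. Then
$$h-h(p)=\frac{(W-h(p)\mathbf 1^\top)\operatorname{diag}(a)(\hat p-p)}{a\cdot\hat p}.$$
Every word has probability at least $\min_{w,k}A_{wk}$. So, given $\theta$, the covariance of the nonconstant coordinates of $h$ lies between $c\varepsilon^2I$ and $C\varepsilon^2I$. The neurons are uniformly Lipschitz, so (B.1) bounds first the linear part of $U$ and then its bias. We may therefore assume that all parameters converge.

Let $M=W\operatorname{diag}(a)A$, whose last row is $(\mathbf 1+v)^\top$. The limiting network maps $h(A\theta)=M\theta/(1+v\cdot\theta)$ to $A\theta$ for all $\theta\in\Delta$. If the limit of $M$ had a kernel vector $z\ne0$, then the points $\theta$ and $(\theta+tz)/(1+t\,\mathbf 1\cdot z)$ would have the same hidden state. These points are distinct for generic $\theta$ and small $t\neq0$. So the limit is invertible, and in particular $W$ has no zero row.

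Apply Appendix A with $B=M^{-1}W\operatorname{diag}(a)$. With $n_j=M^\top b_j$, we have
$$h=\frac{M\hat x}{1+v\cdot\hat x},\qquad f=\frac{F_N(\hat x)}{1+v\cdot\hat x},\qquad F_N(x)=UMx+\sum_ju_j(n_j\cdot x)_+ .$$

**Step 2: attention barely distorts the simplex.** Put $\Psi_N(x)=(1+v\cdot x)Ax$. Since $f$ is uniformly Lipschitz in $\hat p$, (B.1) gives
$$\mathbb E|F_N(\theta)-\Psi_N(\theta)|^2=O(\varepsilon^2).\tag{B.2}$$
Any $m$ hyperplanes leave uncut some ball in $\Delta$ whose radius depends only on $m$ and $T$. On this ball $F_N$ is affine, and $\pi\ge\min q$. The quadratic part of $\Psi_N$ is $z\mapsto(v\cdot z)Az$ on $\mathbf 1^\perp$. So the $L^2$ distance on the ball from $\Psi_N$ to the affine functions is at least $c|v|$. Hence $v=O(\varepsilon)$.

**Step 3: competitors.** Define
$$a'=\frac{a-(A^+)^\top v+t\mathbf 1}{1+t},\qquad t=C|v|.$$
Then $A^\top a'=\mathbf 1$ and $a'=a+O(\varepsilon)$. Since $R>1$, a large enough $C$ ensures $\max a'\le R\min a'$.

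Keep $W$, and define $M',B',\hat x'$ from $a'$. Then $B'=B+O(\varepsilon)$, and on the coupling event $\hat x'=\hat x+O(\varepsilon|\hat p-p|)$. So $\hat x'$ satisfies (A.1) with the same $X$. The new hidden state is $M'\hat x'$. By taking $b_j'=M'^{-\top}n_j'$, we can realize any output
$$A\hat x'+\sum_ju'_j(n'_j\cdot\hat x')_+ .\tag{B.3}$$
This network belongs to $\mathcal P(m,R)$ if $|u'_j|\le R$ and $\|\operatorname{diag}(a')^{-1}B'^\top n'_j\|_\infty\le R$. Lemmas 2(b) and 3 evaluate its loss when its neurons have the form in Lemma 3.

Taking no neurons gives $L(\Theta_N)\le L^*+O(\delta_N)$. So Lemma 2(b) applies to $\Theta_N$. As $v\to0$, it yields
$$L(\Theta_N)=L^*+\|F_N-\Psi_N-r\|_N^2+o(\delta_N).$$

**Step 4: every neuron is a topic neuron.** We may assume that each $\ell_{jk}$ converges, tends to infinity, or is always undefined. Call neuron $j$ *live at $k$* if $\ell_{jk}$ converges and $\lim|n_{jk}||u_j|>0$. Then $n_j=n_{jk}(e_k+O(\varepsilon))$, so a neuron is live at no more than one facet.

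The vague limit $\nu_k$ consists of the atoms of the neurons live at $k$. Lemmas 4 and 5(a) give
$$\liminf\frac{L(\Theta_N)-L^*}{\delta_N}\ge\sum_k\|G_{\nu_k}-\Gamma_k\|^2 .\tag{B.4}$$

Copy each live neuron into (B.3), with $u_j'=\lim u_j$ and $n'_j=\lim|n_{jk}|\,(\varepsilon\lim\ell_{jk}-e_k)$. Then $b_j'=\pm b_j+o(1)$, so the copy is admissible after multiplication by $1-o(1)$. This competitor attains the right side of (B.4).

Suppose some neuron is not live, so that its slot is free. By Lemma 5(b), some $u\varphi_\ell$ has positive inner product with $\Gamma_1-G_{\nu_1}$. Adding a small multiple of this neuron is admissible and strictly lowers the limit. This contradicts near-optimality.

So every neuron is live. Its pre-activation is uniformly Lipschitz in $\hat p$, and equals $n_{jk}\theta_k+O(\varepsilon)$ at $\hat p=A\theta$. This proves point 1 with $\gamma=n_{jk}$. The topic is unique because $C\varepsilon\to0$.

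**Step 5: every topic has a neuron.** By Step 3, $f=AX+o(\varepsilon)$ in $L^2$. So (B.1) gives $\mathbb E\|A\sigma(\theta)\|_F^2\le C_0$ in the limit. The form $z\mapsto\mathbb E|(I-\theta\mathbf 1^\top)z|^2$ is positive definite, since $\theta$ is not constant. Hence $\lim B$ lies in a compact set
$$\mathcal K=\{B:BA=I,\ \|B\|\le C_1\}$$
that depends only on $(A,\pi)$. Since $\min a'\ge1/R$, every neuron with $|u'|\le1$ and $|n'|\le1/(C_1+1)$ is admissible in (B.3).

For each $B\in\mathcal K$, Lemma 5(b) gives finitely supported $\nu'_k$ with
$$\sum_k\|G_{\nu'_k}-\Gamma_k\|^2<\min_k\|\Gamma_k\|^2 .$$
For fixed $\nu_k'$, both sides are continuous in $B$. For $\|\Gamma_k\|$ this follows by rescaling $s$ by $\Sigma_{kk}^{1/2}$, and for the other terms by dominated convergence. Finitely many choices therefore cover $\mathcal K$. After splitting large coefficients among several neurons, each choice needs at most $m_0(A,\pi)$ admissible neurons.

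If no neuron were live at $k$, the right side of (B.4) would be at least $\|\Gamma_k\|^2$. For $m\ge m_0$, this contradicts near-optimality. This proves point 2.

**Step 6: reading off the topics.** The equations $n_{j_i}\cdot x=0$ for $i\ne k$ have a unique solution $x=e_k+O(\varepsilon)$ in $H$. Thus $h^{(k)}=Mx/(1+v\cdot x)$.

Within distance $O(\varepsilon)$ of $\Delta$, each live neuron is linear up to error $O(\varepsilon)$, and hence so is $F_N$. By (B.2), this linear map is $A+O(\varepsilon)$. This proves point 3.

**Step 7: the size of the gain.** The competitor without neurons has loss $L^*+O(\delta_N)$. By (B.4), the gap between the two infima is $O(\delta_N)$. Conversely, start from near-minimizers with $m=0$ and add one neuron as in Step 4. This gains a positive multiple of $\delta_N$. Both bounds hold along a subsequence of every subsequence, which proves the last statement. ∎

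## C PROOF OF THEOREM 2: WIDE NETWORKS

Let $M=WA$ and $B=M^{-1}W$. Then $\hat x=B\hat p$ is unbiased, $h=M\hat x$, and $f=F_N(\hat x)$ with $n_j=M^\top b_j$. Put $\beta_k=|M^{-\top}e_k|$.

Call a $Y$-valued measure $\xi$ on the unit sphere *feasible* if $F_\xi(x)=\int(b\cdot Mx)_+\,d\xi(b)$ differs from $\Phi_0$ by an affine function on $\Delta$. Define
$$P_0=\kappa\inf_{\xi\text{ feasible}}\|\xi\|,\qquad P_k=\inf_{\nu\text{ finitely supported}}\Big(\|G_\nu-\Gamma_k\|^2+\kappa\beta_k\|\nu\|\Big).$$
For the squared loss, $P_0=0$. For both losses, Lemma 5(c) gives $P_k<\|\Gamma_k\|^2$.

We use the integral representation of Klusowski and Barron (2018). On a bounded set, a function $g$ is an affine function plus an integral of ReLU neurons against a measure of norm at most $C\int|\omega|^2|\hat g(\omega)|\,d\omega$. After a smooth cutoff, this bound is at most a constant times the local $C^{T+3}$ norm of $g$. In particular, $P_0<\infty$.

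**Step 1: upper bound.** Take a nearly optimal feasible $\xi$, and let $O_t=(1-t)I+t\mathbf 1\mathbf 1^\top/T$ for small $t>0$. Up to an affine term, $F_\xi\circ O_t$ equals $\Phi_0\circ O_t$ on a neighborhood of $\Delta$. Its measure has norm at most $(1+O(t))\|\xi\|$. The difference $\Phi_0-\Phi_0\circ O_t$ has a representation of norm $O(t)$. So $\Phi_0$ has a representation on a *neighborhood* of $\Delta$ with norm arbitrarily close to $P_0/\kappa$.

Sample $\lfloor N^2/2\rfloor$ neurons independently from this representation (Maurey's method). Some sample has the same total mass, after balancing $|u_j|=|b_j|$, and squared $\|\cdot\|_N$-error $O(N^{-2})=o(\delta_N)$.

Add the neurons of Lemma 3 for nearly optimal $\nu_k$. After balancing, their mass is $\beta_k\|\nu_k\|+o(1)$. By Lemma 2(b), width $N^2$ achieves
$$J\le L^*+\delta_N\Big(P_0+\sum_kP_k+o(1)\Big).\tag{C.1}$$

**Step 2: bounded mass.** Consider any sequence with $J(\Theta_N)\le J^*+o(\delta_N)$, and let $K$ be its total mass. Since $L\ge L^\circ$ and $L^*=L^\circ+O(\varepsilon^2)$, (C.1) gives $K=O(\varepsilon^{-\alpha})$.

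A bounded loss bounds $\mathbb E|f|$. For cross-entropy, this is because $L\ge(\min_{w,k}A_{wk})\,\mathbb E[\max_wf_w-\min_wf_w]$. Also, $\mathbb E|z\cdot h|\ge\mathbb E|z\cdot M\theta|\ge c|z|$. Hence
$$\|U\|=O(1+K).\tag{C.2}$$
Lemma 2(a) and (C.1) now give $\kappa K\le O(1)+o(1+K)$. So $K=O(1)$, and Lemmas 2(b) and 4 apply with $\Psi_N=\Phi_0$.

**Step 3: lower bound.** Let $C_N\to\infty$ with $C_N\varepsilon\to0$. Call the $(k,C_N)$-topic neurons *topical*.

For any fixed bound on $|\ell_{jk}|$, all neurons within that bound are eventually $(k,C_N)$-topic neurons, and they satisfy $|b_j|=(\beta_k+o(1))|n_{jk}|$. So the mass assigned to topic $k$ has liminf at least $\beta_k\|\nu_k\|$.

Conversely, unbiasedness of $\hat x$ shows that a topical neuron has $n_j=\gamma(e_k+O(C_N\varepsilon))$. Thus it belongs to only one topic. Together, the topical neurons compute a linear function on $\Delta$ up to $o(1)$.

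For each other neuron, place the vector $|b_j|u_j$ at $b_j/|b_j|$ to form a measure $\xi_N$. Place its mass at the same point to form $\bar\xi_N$. Use any direction if $b_j=0$. Take weak limits $\xi$ and $\bar\xi$. Then $|\xi|\le\bar\xi$, and $\xi$ is feasible because $F_N\to\Phi_0$ on $\Delta$. We obtain
$$\liminf\frac{J(\Theta_N)-L^*}{\delta_N}\ge\kappa\|\bar\xi\|+\sum_k\Big(\|G_k-\Gamma_k\|^2+\kappa\beta_k\|\nu_k\|\Big).$$
The first term is at least $P_0$. By Lemma 5(a), the $k$-th summand is at least $P_k$. By (C.1), all of these inequalities are equalities. In particular, width $N^2$ reaches $J^*+o(\delta_N)$.

**Step 4: consequences of equality.** If $\nu_k=0$, then $G_k=0$ by Lemma 5(a), which contradicts $P_k<\|\Gamma_k\|^2$. So every topic has positive limiting mass. For the squared loss, $P_0=0$ gives $\bar\xi=0$.

For cross-entropy, we show that $\bar\xi$ has no atom. Fix a direction $b_0$. We claim that the atoms of $\xi$ at $\pm b_0$ together compute a linear function on $\Delta$. This is clear if the hyperplane $b_0\cdot Mx=0$ misses the interior of $\Delta$.

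Otherwise, take $z\in\mathbf 1^\perp$ transverse to it. At an interior point $x$, as $t\downarrow0$,
$$\frac{F_\xi(x+tz)-2F_\xi(x)+F_\xi(x-tz)}{t}\to\int1_{\{b\cdot Mx=0\}}\,|b\cdot Mz|\,d\xi(b).$$
The limit is zero because $\Phi_0$ is smooth. By Fubini's theorem, for almost every such $x$ in the hyperplane it equals $|b_0\cdot Mz|\,(\xi\{b_0\}+\xi\{-b_0\})$. So the two atoms are opposite, which proves the claim.

Removing these atoms thus preserves feasibility. Hence $P_0\le\kappa(\|\bar\xi\|-\bar\xi\{b_0\})$. Since $P_0=\kappa\|\bar\xi\|$, we get $\bar\xi\{b_0\}=0$.

**Step 5: uniform constants.** If point 1 failed, counterexamples with $C=n$, $c=\eta=1/n$ and $N\ge n^3$ would contradict Step 2 or Step 4. If point 2 or 3 failed for some $\zeta$, such counterexamples would give $\|\bar\xi\|\ge\zeta$, or an atom of $\bar\xi$ of mass at least $\zeta$, respectively. All conclusions persist when $C$ and $N_0$ increase and $\eta$ decreases, so the constants can be chosen together. ∎

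## D PROOF OF THEOREM 3: TRAINING

Set $\mu=N^{-7}$, $\tau=\mu^{-2}$ and $m=\mu^{-T-10}$, and use $n=\mu^{-T-9}$ rounds. Let $g$ be minus the gradient of the loss with respect to the output. Put $\psi_\Theta(b)=\mathbb E[g\,(b\cdot h)_+]$. The flow is
$$\dot U=\mathbb E[gh^\top],\qquad\dot u_j=\psi_\Theta(b_j)-\lambda u_j,\qquad\dot b_j=\nabla_b\big(u_j\cdot\psi_\Theta\big)(b_j)-\lambda b_j .$$
With our convention at zero, this is an upper semicontinuous differential inclusion with compact convex values, so solutions exist. The hidden state takes finitely many values. For each of them, $\frac d{dt}(b_j\cdot h)=0$ at almost every time when $b_j\cdot h=0$. Hence the chain rule holds along every solution, and $\dot J=-|\dot\Theta|^2$.

**Step 1: a priori bounds.** For cross-entropy, the flow keeps all output weights in $Y$. While $J$ is at most its initial value plus one, the total mass is $O(1/\lambda)$. By (C.2), $|\Theta|\le N^2$ for large $N$. A reset changes the output by $O(1/(\lambda m))$ and increases $J$ by at most $N^2/m$. All resets together add at most $N^{-5}$, so these bounds hold throughout.

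**Step 2: an optimality certificate.** Let $\Theta'$ be any network with outputs in $Y$ and with $J(\Theta')$ at most the initial value. It also satisfies $|\Theta'|\le N^2$. Convexity gives $L(\Theta')\ge L(\Theta)-\mathbb E[g\cdot(f'-f)]$. Moreover,
$$\mathbb E[g\cdot f']\le\langle\dot U,U'\rangle+\max_{|b|=1}|\psi_\Theta(b)|\operatorname{mass}(\Theta'),$$
$$\mathbb E[g\cdot f]=\langle\dot U,U\rangle+\lambda\operatorname{mass}(\Theta)+\tfrac12\sum_j(u_j\cdot\dot u_j+b_j\cdot\dot b_j).$$
Therefore, at almost every time,
$$J(\Theta)-J^*\le N^4\Big(\max_{|b|=1}|\psi_\Theta(b)|-\lambda\Big)_++2N^2|\dot\Theta| .\tag{D.1}$$

**Step 3: a useful new neuron forces progress.** Call a round *stalled* if its flow lowers $J$ by less than $\mu^9$. At most $C\mu^{-9}$ rounds are not stalled. In a stalled round, the flow moves $\Theta$ by at most $(\tau\mu^9)^{1/2}=\mu^{7/2}$. So $g$ stays uniformly within $o(\mu^3)$ of its value before the reset.

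Let $\psi$ denote $\psi_\Theta$ before the reset. We claim that the round is not stalled if the new direction $\hat b$ satisfies $|\psi(\hat b)|\ge\lambda+\mu$.

Suppose it is stalled, and multiply the new neuron by $\sqrt m\,e^{\lambda t}$. The rescaled neuron obeys
$$\dot u=\psi(b)+e_1,\qquad\dot b=\nabla_b(u\cdot\psi)(b)+e_2,\qquad|e_1|\le\mu^3|b|,\quad|e_2|\le\mu^3|u| .$$
The exact flow conserves $|b|^2-|u|^2=1$. Write $|u|=\sinh\vartheta$ and $|b|=\cosh\vartheta$, and let $\chi=u\cdot\psi(b)/(|u||b|)$. Differentiate, and apply $z\cdot(z+e)\ge-|e|^2/4$ to the tangential motions of $u$ and $b$. This gives
$$\dot\vartheta\ge\chi-\mu^3,\qquad\dot\chi\ge-\tfrac14\mu^6(\coth\vartheta+\tanh\vartheta).$$

The map $\psi$ is $O(1)$-Lipschitz. So at time $\mu$ we have $b=\hat b+O(\mu^2)$ and $u=\mu(\psi(\hat b)+O(\mu^2))$. At that time, $\chi\ge\lambda+3\mu/4$ and $\vartheta\ge\mu^2/4$.

As long as $\chi\ge\lambda+\mu/2$, we have $\dot\vartheta\ge\lambda+\mu/4$ and $\dot\chi\ge-2\mu^4$. Since $2\mu^4\tau<\mu/4$, this lasts for the whole round. Undoing the rescaling, the neuron ends with norm at least $\frac14m^{-1/2}e^{1/(4\mu)}>N^2$. This contradicts Step 1.

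**Step 4: counting rounds.** Call a round *open* if $\max_{|b|=1}|\psi(b)|\ge\lambda+2\mu$. Given the past, an open round draws a useful direction with probability at least $c\mu^{T-1}$.

By a Chernoff bound, outside an event of probability $e^{-N}$, having $n/2$ open rounds would yield at least $c'\mu^{-10}$ rounds that are not stalled. That is impossible for large $N$. So, outside this event, some round is stalled and not open.

At some time in that round, $|\dot\Theta|^2\le\mu^{11}$. Then (D.1) gives $J-J^*\le4N^{-3}$. Later resets add at most $N^{-5}$, and the flow never increases $J$. Finally, $N^{-2}=o(\delta_N)$, so Theorem 2 applies. ∎

## E PROOF OF THEOREM 4: BEYOND CO-OCCURRENCE

**Point 1.** Let $O\ne I$ be a rotation close to $I$ that fixes $\mathbf 1$, and let $A'=AO$. This matrix is column-stochastic, satisfies Assumption 1, and is not a column permutation of $A$.

Under the symmetric Dirichlet prior, $\mathbb E[\theta\theta^\top]$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$. So both models have the same $\mathbb E[pp^\top]$, which is the law of two words. The squared loss of an affine function of $\hat p$ depends only on this law.

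**Point 2.** Let $O=(1+t)I-t\mathbf 1\mathbf 1^\top/T$ and $A'=AO$, with $t>0$ small. On polynomials of degree at most $d$ on $H$, the functional
$$P\mapsto\mathbb E_\pi\big[P(O^{-1}\theta)-P(\theta)\big]$$
is the $L^2(\pi)$ inner product with a polynomial $P_t$. As $t\to0$, we have $P_t\to0$. Thus $\pi'=(1+P_t)\pi$ is a probability density satisfying Assumption 2. Under $(A',\pi')$, the vector $p$ has the same moments up to degree $d$ as under $(A,\pi)$. So the models are $d$-twins.

*(a)* Apply Appendix B with $m=0$. By (B.4) and Lemma 3, the competitor $f=AB'\hat p/(a'\cdot\hat p)$ is within $o(\delta_N)$ of optimal, and $\|B'\|\le C_1+1$. This holds along a subsequence of every subsequence, so such networks exist for all large $N$.

The two sets of topics have the same affine span. For $p$ in this span, $a'\cdot p=1$ and $(AB'-pa'^\top)p=0$. Hence, in either model,
$$f-p=\frac{(AB'-pa'^\top)(\hat p-p)}{a'\cdot\hat p},$$
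$$L(f)=1-\mathbb E|p|^2+\varepsilon^2\,\mathbb E\sum_wp_w\big|(AB'-pa'^\top)e_w\big|^2+O(\varepsilon^3).$$
Only moments of degree at most three appear. So the losses of $f$ under the two models differ by $o(\delta_N)$. Exchanging the models shows that the two infima also differ by $o(\delta_N)$. Thus $f$ is near-optimal for both.

*(b)* Suppose a network is near-optimal for both models, and scale $a$ so that $\max_w a_w=1$. Let $n=A^\top\operatorname{diag}(a)W^\top b_1$. At $\hat p=A_i$, the pre-activation of the first neuron is $n_i/(a\cdot A_i)$. This pre-activation is uniformly Lipschitz in $\hat p$. Theorem 1 therefore shows that $n$ is within angle $O(\varepsilon)$ of a coordinate axis.

The same argument for the twin applies to $O^\top n$. But $O^\top$ maps no coordinate axis to a coordinate axis. This is a contradiction for large $N$. ∎
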